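\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\fnom}{f^{\operatorname{nom}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ttl}[1]{\mbox{}\textup{\textbf{(#1).}}}
\newcommand{\remend}{\hfill$\bullet$}

\begin{document}

\title{Robustness of distributed linear programming to large and persistent disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the theorem of Richert and Cort\'es that their distributed saddle-point dynamics for linear programming is integral input-to-state stable when the primal-dual solution set is compact. We remove the compactness assumption and replace the integral of the disturbance magnitude by a smaller norm, which accounts for cancellations and stays bounded for bounded periodic signals of zero mean. Although input-to-state stability is known to be impossible, we show that its analogue for the optimality residual holds globally, for disturbances of any amplitude. The gain from disturbance to residual is linear in every $L^p$ norm and is bounded by a constant that depends only on the constraint matrix. These results follow from a uniform bound on the variation of a family of linear time-varying systems. As applications, we characterize boundedness under periodic disturbances and prove convergence under link failures with timing conditions that do not depend on the cost, the right-hand side, or the initial state.
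\end{abstract}

\section{Introduction}

A network of agents that solves a linear program in real time is exposed to noise, data errors, and outdated messages. These effects need not be small or die out. Moreover, no single agent can usually tell whether the solution set is bounded or how close the program is to being infeasible. It is therefore desirable to have robustness guarantees that apply to every solvable program and to persistent disturbances of any size. We provide such guarantees for the discontinuous saddle-point dynamics of Richert and Cort\'es~\cite{RC}, without modifying the algorithm.

\emph{Literature review.} Saddle-point dynamics go back to~\cite{AHU}. The work~\cite{RC} introduces the dynamics studied here and proves that it converges. Its main robustness result~\cite[Theorem V.9]{RC} is integral input-to-state stability (iISS)~\cite{ASW} for programs with a compact primal-dual solution set. Compactness enters through a converse Lyapunov theorem. The same work shows that input-to-state stability (ISS) fails for every dynamics in which data errors act as disturbances.

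Later ISS results require more curvature or small inputs. The work~\cite{CMLC} proves ISS under strong convexity when no projection is present, and~\cite{VC} bounds the effect of disturbances on a regularized projected dynamics. The work~\cite{CDGRB} proves linear-exponential convergence and local ISS for nonexpansive systems that contract near an equilibrium, and applies the convergence result to linear programs under a Hurwitz condition. Without disturbances, \cite{OPJ} uses error bounds to prove semi-global exponential stability of a proximal augmented Lagrangian flow, for a class that includes polyhedral problems with nonunique solutions. The transient term in our iISS estimate is of the kind found in~\cite{CDGRB,OPJ}; what is new is the treatment of the disturbance.

Bounds in terms of the running integral of an input are known for polyhedral Skorokhod problems~\cite{DI,KV} and for subgradient flows of convex functions with finitely many affine pieces~\cite{STG}. They fail for general convex gradient flows and for linear oscillators~\cite{SG}. The positive results do not cover saddle-point dynamics, and we show that a bound of exactly that form is false in our setting. Our main technical step is inspired by the theory of products of finitely many projections or paracontractions, whose orbits have bounded variation~\cite{VEB,GT}; see also~\cite{AA,Me}. From it we borrow the plan of showing that, while little energy is lost, only a smaller subsystem is active. A connection between this theory and input sensitivity appears in~\cite{KV}.

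\emph{Statement of contributions.} Our main result is Theorem~\ref{th:main}, which assumes only that the linear program has a solution. Our first contribution is an iISS estimate that holds for unbounded solution sets and measures the disturbance in a norm that sees cancellations. For a sinusoid this norm stays bounded, whereas the integral in the usual iISS estimate grows linearly in time. Our second contribution is a global input-to-output stability estimate~\cite{SW} for the optimality residual, together with linear $L^p$ gains for all $1\le p\le\infty$. It applies even when the disturbance makes the program infeasible and drives the state to infinity, and its constant does not depend on the cost or the right-hand side. We are not aware of earlier estimates of either type for saddle-point dynamics on general linear programs. Our third contribution is convergence under link failures, with timing conditions that are uniform in the cost, the right-hand side, and the initial state. The constant in these results comes from a compactness argument, and we do not give a formula for it.

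\emph{Organization.} Section~\ref{sec:prelim} collects background and Section~\ref{sec:problem} describes the dynamics and the residual. Section~\ref{sec:incr} compares pairs of trajectories. Section~\ref{sec:robust} proves the main result and Section~\ref{sec:links} applies it to link failures. Section~\ref{sec:examples} shows that several features of the estimates cannot be improved, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and states the two external results that we use.

\subsection{Notation and basic notions}

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_{\Sol}$ for the distance from $u$ to a set $\Sol$, and $a_+=\max\{0,a\}$. Inequalities and minima of vectors are taken componentwise. For a signal $w$, we let $\|w\|_{p,t}$ be the $L^p$ norm of $s\mapsto\|w(s)\|$ on $[0,t]$. The \emph{cumulative norm} of $w$ is
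\begin{equation}\label{eq:star}
\|w\|_{\star,t}=\inf_{w=g+v}\Big\{\|g\|_{1,t}+\|v\|_{\infty,t}+\max_{0\le s\le t}\Big\|\int_0^s v\Big\|\Big\},
\end{equation}
where $g$ and $v$ are integrable on $[0,t]$. It satisfies $\|\int_0^tw\|\le\|w\|_{\star,t}\le\|w\|_{1,t}$. If $w$ is bounded and periodic with zero mean, then $\sup_t\|w\|_{\star,t}<\infty$.

The \emph{coarse variation} of a continuous curve $e$ on $[a,a']$ is the seminorm
\[
\ell_{[a,a']}(e)=\sup_{0\le h\le\min\{1,a'-a\}}\int_a^{a'-h}\|e(s+h)-e(s)\|\,ds .
\]
We omit the subscript when it is the whole domain of $e$. Adding a constant to $e$ does not change $\ell(e)$, and $\ell(e)\le2\int\|e\|$. For $s\ge1$ we also set
\[
\omega_e(s)=\int_0^1\|e(s)-e(s-h)\|\,dh .
\]
By Tonelli's theorem,
\begin{equation}\label{eq:omega}
\int_1^t\omega_e(s)\,ds\le\ell_{[0,t]}(e),\qquad t\ge1 .
\end{equation}

The next result is~\cite[Proposition 1]{Ro} applied to the inverse of a piecewise affine map.

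\begin{theorem}\ttl{Polyhedral error bound}\label{th:rob}
Let $R:\R^N\to\R^N$ be continuous and affine on each of finitely many polyhedra that cover $\R^N$, with $R^{-1}(0)\ne\emptyset$. There exist $\gamma,\delta>0$ such that $\|u\|_{R^{-1}(0)}\le\gamma\|R(u)\|$ whenever $\|R(u)\|\le\delta$.
\end{theorem}

\subsection{Set-valued dynamical systems}

A map $F:\R^N\rightrightarrows\R^N$ is monotone if $(u-u')^T(y-y')\ge0$ for all $y\in F(u)$ and $y'\in F(u')$. It is maximal monotone if it has no proper monotone extension. In that case $(I+F)^{-1}$ is single-valued, defined everywhere, and $1$-Lipschitz. The following facts are in~\cite[Chapter III]{Br}; see in particular Theorems 3.1 and 3.4 and Proposition 3.8 there.

\begin{theorem}\ttl{Monotone differential inclusions}\label{th:brezis}
Let $F$ be maximal monotone and $w$ locally integrable. From each point in the closure of the domain of $F$, the inclusion $\dot u\in-F(u)+w$ has a unique locally absolutely continuous solution on $[0,\infty)$. Solutions $u,u'$ with inputs $w,w'$ satisfy
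\begin{equation}\label{eq:nonexp}
\|u(t)-u'(t)\|\le\|u(0)-u'(0)\|+\|w-w'\|_{1,t}.
\end{equation}
If $w=0$ and $F(u(0))\neq\emptyset$, then $t\mapsto\min\{\|y\|:y\in F(u(t))\}$ is nonincreasing and equals $\|\dot u(t)\|$ almost everywhere.
\end{theorem}

We also use that the derivative of a scalar absolutely continuous function vanishes almost everywhere on each of its level sets.

\section{Problem statement and equivalent formulation}\label{sec:problem}

Given $A\in\R^{m\times n}$, $b\in\R^m$, and $c\in\R^n$, consider the linear program and its dual,
\begin{equation}\label{eq:lp}
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad\max\{-b^Tz: A^Tz+c\ge0\}.
\end{equation}
Let $N=n+m$, $u=(x,z)$, and $\U=\R^n_{\ge0}\times\R^m$. The primal-dual solution set $\Sol$ consists of the feasible pairs with $x^T(A^Tz+c)=0$. It is closed, and it is nonempty if and only if both programs are feasible.

Let $\fnom(u)=-c-A^T(z+Ax-b)$. The dynamics of~\cite{RC} with disturbance $w=(w_x,w_z)$ is
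\begin{subequations}\label{eq:dyn}
\begin{align}
\dot x_i&=\begin{cases}\fnom_i(u)+(w_x)_i,&x_i>0,\\ \max\{0,\fnom_i(u)+(w_x)_i\},&x_i=0,\end{cases}\\
\dot z&=Ax-b+w_z .
\end{align}
\end{subequations}
Agent $i$ needs only the data and variables of the constraints in which $x_i$ appears. We allow any locally integrable $w$. A \emph{trajectory} is a locally absolutely continuous curve in $\U$ that satisfies~\eqref{eq:dyn} almost everywhere.

Our aim is to bound the effect of $w$ on the distance $\|u\|_{\Sol}$ and on the \emph{optimality residual}
\[
R(u)=\big(\min\{x,-\fnom(u)\},\ b-Ax\big).
\]
The residual vanishes exactly on $\Sol$, and its components can be computed locally. To rewrite the dynamics, define
\[
M=\begin{bmatrix}A^TA&A^T\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}c-A^Tb\\b\end{bmatrix},\qquad L=2+\sum_{i,j}|M_{ij}| .
\]
For $i\le n$, let $G_i(y)$ be $\{q_i\}$ if $y>0$, $(-\infty,q_i]$ if $y=0$, and empty if $y<0$. For $i>n$, let $G_i(y)=\{q_i\}$. Set $G(u)=G_1(u_1)\times\dots\times G_N(u_N)$ and $F(u)=Mu+G(u)$. Each $G_i$ is maximal monotone and $u^TMu=\|Ax\|^2$, so $F$ is maximal monotone with domain $\U$.

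\begin{proposition}\ttl{Monotone formulation and backward error}\label{prop:form}
\begin{enumerate}
\item[(i)] The trajectories of~\eqref{eq:dyn} are the solutions of $\dot u\in-F(u)+w$.
\item[(ii)] For all $u$, $R(u)\in Mu+G(u-R(u))$. If $\Sol\ne\emptyset$, then $\|R(u)\|\le L\|u\|_{\Sol}$.
\item[(iii)] If $R(u)=(\rho_x,\rho_z)$, then $u-R(u)$ is a primal-dual solution of~\eqref{eq:lp} with $c$ replaced by $c-\rho_x$ and $b$ replaced by $b-\rho_z-A\rho_x$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The two systems in (i) differ only where $x_i=0$, and there $\dot x_i=0$ almost everywhere. At such times both reduce to $\fnom_i(u)+(w_x)_i\le0$.

The vectors $x-\rho_x$ and $-\fnom(u)-\rho_x$ are nonnegative and complementary, which gives the inclusion in (ii). Equivalently,
\begin{equation}\label{eq:resolvent}
R(u)=u-(I+G)^{-1}(u-Mu).
\end{equation}
Hence $R$ is $L$-Lipschitz and the bound in (ii) follows. For (iii), note that $-\fnom(u)-\rho_x=c-\rho_x+A^T(z-\rho_z)$ and $A(x-\rho_x)=b-\rho_z-A\rho_x$.
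\end{IEEEproof}

The Filippov solutions in $\U$ used in~\cite{RC} satisfy the inclusion in (i), so our results apply to them. By (iii), a state with small residual is close to an exact solution of a nearby program.

\section{Incremental analysis of the saddle-point dynamics}\label{sec:incr}

Here we estimate the difference between two trajectories. Subtracting their equations eliminates $b$ and $c$, and turns the projection into a damping of unknown size on each primal coordinate. We first study linear systems with such damping and then return to~\eqref{eq:dyn}.

\subsection{Linear systems with diagonal damping}

Let $J\subseteq\{1,\dots,n\}$. A \emph{$J$-damping} is an integrable function $D=\operatorname{diag}(D_1,\dots,D_N)$ on a compact interval $[0,T]$, with $D_j\ge0$ for all $j$ and $D_j=0$ for $j\notin J$. Consider
\begin{equation}\label{eq:lin}
\dot e=-(M+D(t))e+g(t).
\end{equation}
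A \emph{$J$-solution} is a solution of~\eqref{eq:lin} with $g=0$ for some $J$-damping. This class is preserved by scaling and by restriction to a subinterval followed by a time shift.

In this subsection we write $e=(x,z)$ and $\psi=A^T(z+Ax)$, with no sign constraint on $x$. A $J$-solution satisfies $\dot x_j=-\psi_j-D_jx_j$ and $\dot z=Ax$. Its norm is nonincreasing, and its energy loss is
\begin{equation}\label{eq:loss}
\Delta(e):=\tfrac12\|e(0)\|^2-\tfrac12\|e(T)\|^2=\int_0^T\Big(\|Ax\|^2+\sum_{j\in J}D_jx_j^2\Big).
\end{equation}
Since there is no bound on $D$, we work with the signed squares $y_j=\frac12x_j|x_j|$. They satisfy
\begin{equation}\label{eq:y}
\dot y_j=-\psi_j|x_j|-D_jx_j|x_j|,
\end{equation}
and the last term has $L^1$ norm at most $\Delta(e)$. For $\delta>0$ we obtain
\begin{align}
|x_j|\ge\delta\text{ on }[0,t]\ &\Longrightarrow\ \delta\int_0^t|D_jx_j|\le\Delta(e),\label{eq:free}\\
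|\psi_j|\ge\delta\text{ on }[0,t]\ &\Longrightarrow\ \delta\int_0^t|x_j|\le\tfrac12x_j(0)^2+\tfrac12x_j(t)^2+\Delta(e).\label{eq:stuck}
\end{align}
The first follows from~\eqref{eq:loss}. The second follows by integrating~\eqref{eq:y}, because $\psi_j$ is continuous and so keeps its sign. Thus a large $x_j$ lets us disregard the damping $D_j$, and a large $\psi_j$ lets us disregard the coordinate $x_j$.

The next result shows that a solution that loses little energy hardly moves, however long the time interval. Define
\[
\mathcal E_J=\{(x,z): Ax=0,\ \ x_j(A^Tz)_j=0\text{ for all }j,\ \ (A^Tz)_j=0\text{ for }j\notin J\}.
\]

\begin{lemma}\ttl{Small energy loss implies small displacement}\label{lem:rigid}
Let $e^k$ be $J$-solutions on $[0,T_k]$ with $T_k\ge1$, $e^k(0)\to\bar e$, and $\Delta(e^k)\to0$. Then $\bar e\in\mathcal E_J$ and $\max_{t\in[0,T_k]}\|e^k(t)-\bar e\|\to0$.
\end{lemma}
\begin{IEEEproof}
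We first show that, for any times $t_k\in[0,T_k]$, every limit point of $e^k(t_k)$ lies in $\mathcal E_J$. Pass to a subsequence along which $e^k(t_k)$ converges. Restrict $e^k$ to an interval of length one containing $t_k$, and shift this interval to $[0,1]$. The curves are uniformly bounded, so the $z^k$ are uniformly Lipschitz. By~\eqref{eq:y}, $y^k_j$ is the sum of a uniformly Lipschitz function and a function that tends to zero uniformly. Also, $x_j$ is a continuous increasing function of $y_j$. By the Arzel\`a--Ascoli theorem, a subsequence of $e^k$ converges uniformly to a continuous curve $(x,z)$.

By~\eqref{eq:loss}, $Ax\equiv0$. Hence $z$ and $\psi=A^Tz$ are constant, and the integral form of~\eqref{eq:y} gives $\dot y_j=-\psi_j|x_j|$ in the limit. Therefore $\psi_jy_j$ is nonincreasing, and so is $\psi_jx_j$. Since $\sum_j\psi_jx_j=z^TAx=0$, each $\psi_jx_j$ is constant. If $\psi_j\ne0$, then $x_j$ and $y_j$ are constant, which forces $x_j=0$. If $\psi_j=0$, then $y_j$, and hence $x_j$, is again constant. For $j\notin J$, the equation $\dot x^k_j=-\psi^k_j$ gives $\psi_j=x_j(0)-x_j(1)=0$. So the limit curve is a constant point of $\mathcal E_J$, as claimed. In particular, $\bar e=(\bar x,\bar z)\in\mathcal E_J$.

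Now suppose that the convergence to $\bar e$ is not uniform, and let $\bar\psi=A^T\bar z$. For every sufficiently small $\eps>0$ there is a subsequence with $\|e^k(0)-\bar e\|<\eps$ and with a first time $t_k$ at which $\|e^k(t_k)-\bar e\|=\eps$. Fix $\eps$ so small that $|x_j|\ge|\bar x_j|/2$ and $|\psi_j|\ge|\bar\psi_j|/2$ for all $j$ whenever $\|e-\bar e\|\le\eps$. Since $A\bar x=0$,
\begin{equation}\label{eq:pair}
\bar e^T\big(e^k(t_k)-e^k(0)\big)=-\sum_j\bar x_j\int_0^{t_k}D^k_jx^k_j+\sum_j\bar\psi_j\int_0^{t_k}x^k_j .
\end{equation}
The first sum tends to zero by~\eqref{eq:free}. If $\bar\psi_j\ne0$, all limit points of $e^k(0)$ and $e^k(t_k)$ lie in $\mathcal E_J$ and have $\psi_j\ne0$. Thus $x^k_j(0)\to0$ and $x^k_j(t_k)\to0$, and the second sum tends to zero by~\eqref{eq:stuck}. Using $\|e^k(t_k)\|\le\|e^k(0)\|$, we get
\[
\eps^2=\|e^k(t_k)-\bar e\|^2\le\|e^k(0)-\bar e\|^2-2\bar e^T\big(e^k(t_k)-e^k(0)\big)\to0,
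\]
a contradiction.
\end{IEEEproof}

We can now prove the estimate on which the rest of the paper depends.

\begin{proposition}\ttl{Uniformly bounded coarse variation}\label{prop:bv}
For every $A$ and $J$ there exists $K_0<\infty$ such that every $J$-solution satisfies $\ell(e)\le K_0\|e(0)\|$. The constant does not depend on the damping or on the length of the interval.
\end{proposition}
\begin{IEEEproof}
We use induction on $|J|$, for all matrices $A$ at once. A matrix without columns is allowed and gives constant solutions. The argument below does not use the induction hypothesis when $J=\emptyset$, so it also covers the base case.

The subspace
\[
\mathcal N=\{(x,z):Ax=0,\ A^Tz=0,\ x_j=0\text{ for }j\in J\}
\]
is annihilated by $M+D(t)$ and by its transpose. The orthogonal projection of a $J$-solution onto $\mathcal N$ is therefore a constant solution. After subtracting it, we may assume that $e$ takes values in $\mathcal N^\perp$.

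We claim that there exists $\eta\in(0,\frac12)$ such that, for all $J$-solutions in $\mathcal N^\perp$,
\begin{equation}\label{eq:claim}
\|e(0)\|=1\ \text{ and }\ \Delta(e)\le\eta\quad\Longrightarrow\quad\ell(e)\le1/\eta .
\end{equation}
Otherwise there are such solutions $e^k$ on $[0,T_k]$ with $\|e^k(0)\|=1$, $\Delta(e^k)\to0$, and $\ell(e^k)\to\infty$. Since $\ell(e^k)\le2T_k$, we may assume that $T_k\ge1$, and also that $e^k(0)$ converges to a unit vector $\bar e=(\bar x,\bar z)\in\mathcal N^\perp$. By Lemma~\ref{lem:rigid}, $e^k\to\bar e$ uniformly and $\bar e\in\mathcal E_J$. Because $\bar e\notin\mathcal N$, there is $j\in J$ with $\bar x_j\ne0$ or $(A^T\bar z)_j\ne0$. If $J=\emptyset$, this is already a contradiction. Otherwise we distinguish two cases.

If $\bar x_j\ne0$, then~\eqref{eq:free} shows that $D^k_jx^k_j$ is bounded in $L^1$ for large $k$. Regard this term as a forcing. Then $e^k$ solves~\eqref{eq:lin} with a $(J\setminus\{j\})$-damping and a forcing bounded in $L^1$. By the induction hypothesis and Lemma~\ref{lem:app}(ii) in the Appendix, $\ell(e^k)$ is bounded.

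If $(A^T\bar z)_j\ne0$, then~\eqref{eq:stuck} shows that $x^k_j$ is bounded in $L^1$ for large $k$. Hence $\ell(x^k_j)$ is bounded. Let $a_j$ be the $j$th column of $A$, and let $A'$ be $A$ with this column deleted. The other coordinates of $e^k$ solve the system~\eqref{eq:lin} built from $A'$, with $|J|-1$ damped coordinates and forcing $(-A'^Ta_j,\,a_j)\,x^k_j$. By the induction hypothesis and Lemma~\ref{lem:app}(ii), their coarse variation is bounded too.

Both cases contradict $\ell(e^k)\to\infty$, which proves~\eqref{eq:claim}.

Finally, let $e$ be a nonzero $J$-solution in $\mathcal N^\perp$ on $[0,T]$, and let $\vartheta=\sqrt{1-2\eta}$. Cut $[0,T]$ at the first times $t_i$ at which $\|e(t_i)\|=\vartheta^i\|e(0)\|$. There are finitely many, because a nonzero solution of a linear equation does not vanish. After scaling, \eqref{eq:claim} bounds the coarse variation on the piece that starts at $t_i$ by $\vartheta^i\|e(0)\|/\eta$. Lemma~\ref{lem:app}(i) now gives the result with $K_0=(2+1/\eta)/(1-\vartheta)$.
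\end{IEEEproof}

From here on, $K=K_0+1$, where $K_0$ corresponds to $J=\{1,\dots,n\}$. This constant depends only on $A$.

\subsection{Comparison of trajectories}

Applied forward in time, Proposition~\ref{prop:bv} bounds the variation of the difference of two trajectories. Applied to the adjoint system, it allows us to integrate the disturbance by parts.

\begin{theorem}\ttl{Incremental estimates}\label{th:incr}
Let $b$ and $c$ be arbitrary, and let $u,u'$ be trajectories of~\eqref{eq:dyn} with disturbances $w,w'$. For all $t\ge0$,
\begin{align}
\|u(t)-u'(t)\|&\le\|u(0)-u'(0)\|+K\|w-w'\|_{\star,t},\label{eq:inc1}\\
\ell_{[0,t]}(u-u')&\le K\big(\|u(0)-u'(0)\|+\|w-w'\|_{1,t}\big).\label{eq:inc2}
\end{align}
\end{theorem}
\begin{IEEEproof}
We first reduce to the linear system~\eqref{eq:lin}. Let $e=u-u'$ and $\xi=w-w'-Me-\dot e$. Then $\xi$ is integrable on $[0,t]$ and belongs to $G(u)-G(u')$ almost everywhere. Hence $\xi_je_j\ge0$ for all $j$, and $\xi_j=0$ for $j>n$. For $\eps>0$, define a damping by $D_j=|\xi_j|/(|e_j|+\eps)$, so that $\xi_j=D_j(e_j+\eps\operatorname{sign}\xi_j)$. Let $e^\eps$ solve~\eqref{eq:lin} with this damping, forcing $w-w'$, and $e^\eps(0)=e(0)$. The difference $\zeta=e^\eps-e$ satisfies
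\[
\frac12\frac{d}{ds}\|\zeta\|^2\le\sum_jD_j\big(\eps|\zeta_j|-\zeta_j^2\big)\le\frac{\eps^2}{4}\sum_jD_j\le\frac\eps4\sum_j|\xi_j| .
\]
So $e^\eps\to e$ uniformly on $[0,t]$ as $\eps\to0$, and it suffices to prove both estimates for $e^\eps$. Estimate~\eqref{eq:inc2} then follows from Proposition~\ref{prop:bv} and Lemma~\ref{lem:app}(ii).

For~\eqref{eq:inc1}, let $\Phi$ be the transition matrix of~\eqref{eq:lin}, so that $\|\Phi(t,s)\|\le1$ for $s\le t$. By variation of constants and the definition~\eqref{eq:star}, it is enough to show that, for every bounded measurable $v$,
\begin{equation}\label{eq:dual}
\Big\|\int_0^t\Phi(t,s)v(s)\,ds\Big\|\le K\big(\|v\|_{\infty,t}+\|V\|_{\infty,t}\big),\qquad V(s)=\int_0^sv .
\end{equation}
Fix a unit vector $a$ and let $\phi(s)=\Phi(t,s)^Ta$. Then $\|\phi\|\le1$ and $\dot\phi=(M^T+D)\phi$. The matrix $\Sigma=\operatorname{diag}(I_n,-I_m)$ satisfies $\Sigma M^T\Sigma=M$ and commutes with $D$. Thus $s\mapsto\Sigma\phi(t-s)$ is a $\{1,\dots,n\}$-solution, and Proposition~\ref{prop:bv} gives $\ell(\phi)\le K_0$. Extend $\phi$ by zero beyond $t$. Then
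\[
\int_0^t\|\phi(s+h)-\phi(s)\|\,ds\le K_0+1=K,\qquad 0\le h\le1 .
\]
The average $\bar\phi(s)=\int_0^1\phi(s+h)\,dh$ has $\bar\phi(t)=0$ and derivative $\phi(s+1)-\phi(s)$ almost everywhere. Both $\phi-\bar\phi$ and $\dot{\bar\phi}$ therefore have $L^1$ norm at most $K$ on $[0,t]$. Integration by parts gives
\[
\int_0^t\phi^Tv=\int_0^t(\phi-\bar\phi)^Tv-\int_0^t\dot{\bar\phi}^{\,T}V ,
\]
and~\eqref{eq:dual} follows because $a$ is arbitrary.
\end{IEEEproof}

\section{Robustness against disturbances}\label{sec:robust}

This section contains the main result. Section~\ref{sec:incr} controls displacements, so we begin by relating these to the residual and to the length of a trajectory.

\begin{lemma}\ttl{Displacement controls residual and length}\label{lem:local}
Let $u$ be a trajectory with disturbance $w$. For $t\ge1$,
\begin{equation}\label{eq:obs}
\|R(u(t))\|\le4NE(t),\qquad E(t):=L\,\omega_u(t)+\int_{t-1}^t\|w\| .
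\end{equation}
For $0\le a\le a'$ and any $\bar u\in\R^N$,
\begin{equation}\label{eq:len}
\int_a^{a'}\|\dot u\|\le N\|u(a')-u(a)\|+2N\int_a^{a'}\big(L\|u-\bar u\|+\|w\|\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We freeze the coupling at $\bar u$ and treat one coordinate $i$ at a time. Let $\Gamma=G_i+(M\bar u)_i$ and $\chi=w_i-(M(u-\bar u))_i$. Then $\Gamma$ is monotone, $\chi-\dot u_i\in\Gamma(u_i)$ almost everywhere, and $|\chi|\le L\|u-\bar u\|+\|w\|$.

For~\eqref{eq:obs}, take $\bar u=u(t)$, so that $\int_{t-1}^t|\chi|\le E(t)$. Let $\rho=R_i(u(t))$ and $y=u_i(t)-\rho$. By Proposition~\ref{prop:form}(ii), $\rho\in\Gamma(y)$. Suppose that $\rho>E(t)$. By monotonicity, $\dot u_i\le-\rho+\chi$ almost everywhere on $\{u_i>y\}$. If $u_i$ took the value $y$ on $[t-1,t]$, integrating from the last such time would give $\rho\le E(t)$. Hence $u_i>y$ on this interval, and
\[
h\rho\le\|u(t)-u(t-h)\|+E(t),\qquad0\le h\le1 .
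\]
Integrating in $h$ gives $\rho\le2\omega_u(t)+2E(t)\le4E(t)$. The case $\rho<-E(t)$ is symmetric. So $|\rho|\le4E(t)$ in all cases, and~\eqref{eq:obs} follows.

For~\eqref{eq:len}, let $\theta_0\in[-\infty,\infty]$ be the supremum of the points at which $\Gamma$ takes a negative value. Then $\Gamma$ takes only negative values below $\theta_0$ and only nonnegative values above it. Let $\theta$ be the projection of $\theta_0$ onto the compact interval $u_i([a,a'])$, and let $\sigma=|u_i-\theta|$. Almost everywhere on $[a,a']$ we have $\dot\sigma\le|\chi|$ and $|\dot\sigma|=|\dot u_i|$. Therefore
\[
|\dot u_i|=2(\dot\sigma)_+-\dot\sigma\le2|\chi|-\dot\sigma .
\]
Integrating and summing over $i$ gives~\eqref{eq:len}.
\end{IEEEproof}

\subsection{Integral input-to-state stability and residual gains}

Recall that~\eqref{eq:dyn} is iISS with respect to $\Sol$ if all trajectories satisfy
\[
\alpha(\|u(t)\|_{\Sol})\le\beta(\|u(0)\|_{\Sol},t)+\int_0^t\alpha'(\|w(s)\|)\,ds
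\]
for some comparison functions $\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$, and $\alpha'\in\mathcal K$, see~\cite{ASW}.

\begin{theorem}\ttl{Robustness for every solvable linear program}\label{th:main}
For every $A\in\R^{m\times n}$ there is a constant $C$, depending only on $A$, with the following property. Let $b$ and $c$ be such that $\Sol\ne\emptyset$. Then there is $\mu=\mu(A,b,c)>0$ such that, for every disturbance $w$, every trajectory $u$ of~\eqref{eq:dyn}, and every $t\ge0$, the following hold with $d_0=\|u(0)\|_{\Sol}$.
\begin{enumerate}
\item[(i)] The distance to the solution set satisfies
\[
\|u(t)\|_{\Sol}\le2d_0\exp\Big(-\frac{\mu t}{1+d_0}\Big)+\min\big\{\|w\|_{1,t},\ C\|w\|_{\star,t}\big\}.
\]
In particular, the dynamics is iISS with respect to $\Sol$, whether or not $\Sol$ is bounded.
\item[(ii)] The residual satisfies
\[
\|R(u(t))\|\le C\Big(\frac{d_0}{1+t}+\|w\|_{\infty,t}\Big).
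\]
\item[(iii)] For every $p\in[1,\infty]$, $\ \|R(u)\|_{p,t}\le C\big(d_0+\|w\|_{p,t}\big)$.
\item[(iv)] The length of the trajectory satisfies $\|\dot u\|_{1,t}\le C\big(d_0+\|w\|_{1,t}\big)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Each statement comes from comparing $u$ with a suitable second trajectory. We use an equilibrium for (iv), a slowed copy of $u$ for (ii), a trajectory with truncated disturbance for (iii), and an undisturbed trajectory for (i). Define
\[
C_1=N(K+2LK+2)+4N(L+2),\qquad C_2=K(2C_1+5),\qquad C=8N(LC_2+1).
\]
These depend only on $A$, and $K\le C_1\le C_2\le C$. Let $u_*\in\Sol$ satisfy $\|u(0)-u_*\|=d_0$. The constant curve $u_*$ is an undisturbed trajectory.

\emph{Step 1: proof of (iv).} Let $B=d_0+\|w\|_{1,t}$. By~\eqref{eq:nonexp} and~\eqref{eq:inc2}, $\|u-u_*\|\le B$ on $[0,t]$ and $\ell_{[0,t]}(u)\le KB$. By~\eqref{eq:len} with $\bar u=u_*$, each subinterval of $[0,t]$ of duration at most one contributes at most $2N(L+2)B$ to the length. This handles $t\le2$. For $t>2$ and $s\in[1,t]$, \eqref{eq:len} with $\bar u=u(s)$ gives
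\[
\int_{s-1}^s\|\dot u\|\le N\|u(s)-u(s-1)\|+2NE(s).
\]
Integrating over $s\in[1,t]$ and using~\eqref{eq:omega},
\[
\int_1^{t-1}\|\dot u\|\le NKB+2N(LK+1)B .
\]
Adding the two end intervals, we obtain $\|\dot u\|_{1,t}\le C_1B$.

\emph{Step 2: proof of (ii).} We compare $u$ with a time dilation of itself, a device used for homogeneous evolution equations in~\cite{BC}. Let $W=\|w\|_{\infty,t}$, which we may assume finite. Suppose first that $t\ge2$. Given $h\in[0,1]$, set $\theta=1-h/t\in[\frac12,1]$ and $u'(s)=u(\theta s)$. Since $\dot u'(s)=\dot u(\theta s)-(1-\theta)\dot u(\theta s)$, the curve $u'$ is a trajectory with disturbance
\[
w'(s)=w(\theta s)-(1-\theta)\dot u(\theta s).
\]
It satisfies $u'(0)=u(0)$ and $u'(t)=u(t-h)$. Split $w-w'=g+v$, where
\[
g(s)=(1-\theta)\big(\dot u(\theta s)-w(\theta s)\big),\qquad v(s)=w(s)-\theta w(\theta s).
\]
Then $\|v\|_{\infty,t}\le2W$ and, for $s\le t$,
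\[
\Big\|\int_0^sv\Big\|=\Big\|\int_{\theta s}^sw\Big\|\le(1-\theta)tW\le W .
\]
By Step 1,
\[
\|g\|_{1,t}\le\frac{1-\theta}{\theta}\big(\|\dot u\|_{1,t}+\|w\|_{1,t}\big)\le\frac2t\big(C_1d_0+(C_1+1)tW\big).
\]
Thus~\eqref{eq:inc1} gives $\|u(t)-u(t-h)\|\le C_2(d_0/t+W)$. The same bound holds for $1\le t\le2$, because then $\|u-u_*\|\le d_0+2W$ on $[0,t]$. Consequently, every trajectory satisfies
\begin{equation}\label{eq:speed}
\omega_u(t)\le C_2\big(d_0/t+\|w\|_{\infty,t}\big),\qquad t\ge1 .
\end{equation}
Together with~\eqref{eq:obs}, this proves (ii) for $t\ge1$. For $t\le1$, use $\|R(u(t))\|\le L(d_0+W)$.

\emph{Step 3: proof of (iii).} The case $p=\infty$ follows from (ii). For finite $p$ we use the truncation method of nonlinear interpolation~\cite{Ta}. Given $\lambda>0$, let $w^\lambda(s)$ be the projection of $w(s)$ onto the closed ball of radius $\lambda$ about the origin. Let $u^\lambda$ be the trajectory with disturbance $w^\lambda$ that starts on the segment from $u_*$ to $u(0)$, at distance $\min\{\lambda,d_0\}$ from $u_*$. Then
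\[
B_\lambda:=\|u(0)-u^\lambda(0)\|+\|w-w^\lambda\|_{1,t}=(d_0-\lambda)_++\int_0^t(\|w\|-\lambda)_+ .
\]
By~\eqref{eq:speed}, $\omega_{u^\lambda}\le2C_2\lambda$. For $s\in[1,t]$, \eqref{eq:obs} and the triangle inequality give
\[
\|R(u(s))\|\le C\lambda+4N\Big(L\,\omega_{u-u^\lambda}(s)+\int_{s-1}^s\|w-w^\lambda\|\Big).
\]
By~\eqref{eq:omega} and~\eqref{eq:inc2}, the last term has integral at most $4N(LK+1)B_\lambda$ over $[1,t]$. For $s\le\min\{1,t\}$, \eqref{eq:nonexp} gives $\|R(u(s))\|\le L(2\lambda+B_\lambda)$. Since $C\ge4N(LK+1)+L$, we conclude that
\[
\int_0^t\Big(\frac{\|R(u)\|}{C}-\lambda\Big)_+\le(d_0-\lambda)_++\int_0^t(\|w\|-\lambda)_+ .
\]
Letting $\lambda\to0$ gives the case $p=1$. For $1<p<\infty$, multiply by $p(p-1)\lambda^{p-2}$ and integrate over $\lambda>0$. Since $a^p=p(p-1)\int_0^\infty(a-\lambda)_+\lambda^{p-2}d\lambda$ for $a\ge0$, this yields $\|R(u)\|_{p,t}^p\le C^p(d_0^p+\|w\|_{p,t}^p)$, which implies (iii).

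\emph{Step 4: proof of (i).} Apply Theorem~\ref{th:rob} to $R$ and let $\kappa=\min\{\delta,1/\gamma\}$. Then
\[
\|R(\tilde u)\|\ge\frac{\kappa\|\tilde u\|_{\Sol}}{1+\|\tilde u\|_{\Sol}}\qquad\text{for all }\tilde u\in\R^N .
\]
Let $u'$ be the undisturbed trajectory from $u(0)$, and let $d(s)=\|u'(s)\|_{\Sol}$. By~\eqref{eq:nonexp}, $d$ is nonincreasing. Applying (iii) with $p=1$ from time $s$, we get
\[
T\,d(s+T)\le\frac{1+d_0}{\kappa}\int_s^{s+T}\|R(u')\|\le\frac{C(1+d_0)}{\kappa}\,d(s),\qquad T>0 .
\]
So $d$ is at least halved on each interval of duration $2C(1+d_0)/\kappa$. Hence $d(t)\le2d_0\exp(-\mu t/(1+d_0))$ with $\mu=\kappa\ln2/(2C)$, and this bound is of class $\mathcal{KL}$ in $(d_0,t)$. Finally, $\|u(t)\|_{\Sol}\le d(t)+\|u(t)-u'(t)\|$, and (i) follows from~\eqref{eq:nonexp} and~\eqref{eq:inc1}.
\end{IEEEproof}

\begin{remark}\ttl{Relation to the failure of ISS}
{\rm By~\cite[Theorem V.4]{RC}, the residual in (ii) cannot be replaced by $\|u(t)\|_{\Sol}$, even with a nonlinear gain. Statement (ii) and Proposition~\ref{prop:form}(iii) describe what remains true. If $\|w\|\le W$, then after a transient the state is always within $O(W)$ of an exact solution of a program whose data are within $O(W)$ of the true data. The implied constants depend only on $A$. If moreover $CW<\delta$, then Theorem~\ref{th:rob} gives $\limsup_{t\to\infty}\|u(t)\|_{\Sol}\le\gamma CW$, also for unbounded $\Sol$. \remend}
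\end{remark}

\begin{remark}\ttl{Separable convex costs}
{\rm Consider minimizing $\sum_if_i(x_i)$ subject to $Ax=b$, where each $f_i$ is closed, proper, and convex. Let $G_i=\partial f_i-(A^Tb)_i$ for $i\le n$, define $R$ by~\eqref{eq:resolvent}, and assume $\Sol:=F^{-1}(0)\ne\emptyset$. The proofs of Theorem~\ref{th:incr}, Lemma~\ref{lem:local}, and Steps 1--3 use only that each $G_i$ is maximal monotone and that $G_i$ is constant for $i>n$. Hence (ii)--(iv) hold for $\dot u\in-F(u)+w$ with the same constant $C$, whatever the functions $f_i$. \remend}
\end{remark}

\subsection{Oscillating disturbances}

For a constant $\bar w=(\bar w_x,\bar w_z)$, let $\Sol(\bar w)$ be the primal-dual solution set of~\eqref{eq:lp} with $b$ replaced by $b-\bar w_z$ and $c$ replaced by $c-\bar w_x-A^T\bar w_z$. This replaces $q$ by $q-\bar w$, so a constant disturbance is a change of data, as observed in~\cite{RC}.

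\begin{corollary}\ttl{Boundedness and convergence under oscillating disturbances}\label{cor:osc}
Let $u$ be a trajectory of~\eqref{eq:dyn} with disturbance $w$.
\begin{enumerate}
\item[(i)] Suppose $\sup_t\|w-\bar w\|_{\star,t}<\infty$, as happens when $w$ is bounded and periodic with mean $\bar w$. Then $u$ is bounded if and only if $\Sol(\bar w)\ne\emptyset$.
\item[(ii)] Suppose $\Sol(\bar w)\ne\emptyset$ and $w=\bar w+g+v$, where $\int_0^\infty\|g\|<\infty$, $v(t)\to0$, and $\int_0^tv$ has a finite limit. Then $u$ converges to a point of $\Sol(\bar w)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
After changing the data, we may take $\bar w=0$. For (i), if $\Sol\ne\emptyset$, apply~\eqref{eq:inc1} to $u$ and an equilibrium. Conversely, let $u$ be bounded and let $(\hat x,\hat z)\in\U$ be a limit point of $\frac1t\int_0^tu$ as $t\to\infty$. The time averages of $\dot u$ and $w$ tend to zero. Averaging $\dot z=Ax-b+w_z$ and $\dot x\ge\fnom(u)+w_x$ gives $A\hat x=b$ and $c+A^T\hat z\ge0$. Both programs are thus feasible, so $\Sol\ne\emptyset$.

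For (ii), fix $\eps>0$. For $t_0$ large enough, $\sup_t\|w(t_0+\cdot)\|_{\star,t}\le\eps$. By Theorem~\ref{th:main}(i) and (iv), the undisturbed trajectory from $u(t_0)$ converges to some $u_\eps\in\Sol$. By~\eqref{eq:inc1}, $\limsup_{t\to\infty}\|u(t)-u_\eps\|\le K\eps$. Since $\eps$ is arbitrary, $u(t)$ is Cauchy and its limit lies in the closed set $\Sol$.
\end{IEEEproof}

Part (i) rules out resonance at every frequency and amplitude. Part (ii) reduces to~\cite[Corollary V.10]{RC} when $v=0$ and $\Sol(\bar w)$ is compact. It also covers signals such as $\sin t/\ln(2+t)$, which belong to no $L^p$ with $p<\infty$.

\section{Robustness against link failures}\label{sec:links}

In this section, agents run the algorithm with the last values that they have received. We model this by
\begin{equation}\label{eq:delay}
\dot u_i(t)\in-\sum_jM_{ij}\,u_j(s_{ij}(t))-G_i(u_i(t)),\qquad i=1,\dots,N,
\end{equation}
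where the time stamps $s_{ij}$ are measurable and $0\le s_{ij}(t)\le t$. This includes the recurrently connected graphs of~\cite[Section VI]{RC}. There, $s_{ij}(t)=t$ on working links, and $s_{ij}(t)$ is the start of the current failure period on the others.

\begin{proposition}\ttl{Convergence with outdated information}\label{prop:links}
Let $\Sol\ne\emptyset$ and let $C$ be as in Theorem~\ref{th:main}. Assume one of the following.
\begin{enumerate}
\item[(a)] $t-s_{ij}(t)\le1/(2CL)$ for all $i$, $j$, and $t$.
\item[(b)] There are $H>0$ and times $0=t_0<t_1<\cdots$ with
\[
t_{2k+1}-t_{2k}\le H,\qquad t_{2k+2}-t_{2k+1}\ge P:=2CH\exp(2LH),
\]
such that $s_{ij}(t)\ge t_{2k}$ on $[t_{2k},t_{2k+1})$ and $s_{ij}(t)=t$ on $[t_{2k+1},t_{2k+2})$.
\end{enumerate}
Then every locally absolutely continuous solution $u:[0,\infty)\to\U$ of~\eqref{eq:delay} has finite length and converges to a point of $\Sol$.
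\end{proposition}
\begin{IEEEproof}
We use a small-gain argument. The curve $u$ is a trajectory of~\eqref{eq:dyn} with $w_i(t)=\sum_jM_{ij}\big(u_j(t)-u_j(s_{ij}(t))\big)$, and
\begin{equation}\label{eq:wdelay}
\|w(t)\|\le L\max_{i,j}\|u(t)-u(s_{ij}(t))\| .
\end{equation}
We show that, for some finite $B_0$ and all $t$,
\begin{equation}\label{eq:sg}
\|w\|_{1,t}\le\big(B_0+\|\dot u\|_{1,t}\big)/(2C).
\end{equation}
In case (a), $\|w(t)\|$ is at most $L$ times the length of $u$ over the preceding $1/(2CL)$ units of time. Tonelli's theorem gives~\eqref{eq:sg} with $B_0=0$.

In case (b), let $\zeta_k$ be the element of least norm of $F(u(t_{2k}))$. The constant curve $u(t_{2k})$ is a trajectory with disturbance $\zeta_k$. By~\eqref{eq:nonexp},
\[
\|u(t)-u(t_{2k})\|\le y(t):=\int_{t_{2k}}^t\big(\|w\|+\|\zeta_k\|\big),\qquad t\in[t_{2k},t_{2k+1}] .
\]
Then~\eqref{eq:wdelay} gives $\dot y\le2Ly+\|\zeta_k\|$, and Gronwall's inequality yields
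\[
\int_{t_{2k}}^{t_{2k+1}}\|w\|\le H\exp(2LH)\|\zeta_k\|=\frac{P\|\zeta_k\|}{2C}.
\]
For $k\ge1$ we have $w=0$ on $[t_{2k-1},t_{2k})$. The last part of Theorem~\ref{th:brezis} therefore gives $P\|\zeta_k\|\le\int_{t_{2k-1}}^{t_{2k}}\|\dot u\|$. Summing over all $k$ with $t_{2k}\le t$ proves~\eqref{eq:sg} with $B_0=P\|\zeta_0\|$.

By~\eqref{eq:sg} and Theorem~\ref{th:main}(iv), $\|\dot u\|_{1,t}\le2Cd_0+B_0$ for all $t$. Thus $u$ converges and $w$ is integrable on $[0,\infty)$. By Theorem~\ref{th:main}(iii), $R(u)$ is integrable as well, so $R$ vanishes at the limit.
\end{IEEEproof}

\begin{remark}\ttl{Comparison with earlier timing conditions}
{\rm In~\cite[Proposition VI.2]{RC}, the required connection time depends on the program and on the initial state, and the conclusion is that $u(t_{2k})$ approaches $\Sol$. In (b), it depends only on $A$ and $H$, and the whole trajectory converges to a point. Condition (a) allows some link to be down at every instant, provided each link is refreshed often enough. Convergence in such networks is not established in~\cite{RC}, which reports failures in simulation. \remend}
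\end{remark}

\section{Examples}\label{sec:examples}

We give four examples that limit how far Theorem~\ref{th:main} can be improved. The first three use $n=m=1$, $A=1$, $b=\frac14$, and $c=0$, for which $\Sol=\{(\frac14,0)\}$.

\emph{The running integral in~\eqref{eq:star} is needed.} For $w\equiv(0,1)$ we have $\dot z\ge\frac34$. The distance to $\Sol$ diverges under a disturbance of amplitude one, although the residual stays bounded by Theorem~\ref{th:main}(ii).

\emph{The amplitude in~\eqref{eq:star} is needed.} For $k\ge4$, let
\[
x(t)=(\sin kt)_+,\qquad z(t)=1+\int_0^t\big(x-\tfrac14\big).
\]
Since $\int_0^tx\ge t/\pi-2/k$, we have $\frac12+\frac t{15}\le z(t)\le1+t$. Let $w_z=0$. On each half-period where $x>0$, let $w_x=\dot x+z+x-\frac14$. On the next half-period, let $w_x$ be the negative constant that makes its integral over the period zero. Then $(x,z)$ is a trajectory, and
\[
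\max_{s\le k}\Big\|\int_0^sw\Big\|\le1+\frac\pi k(2+k)<6,\qquad\|u(k)\|_{\Sol}\ge\frac k{15}.
\]
The initial state does not depend on $k$. So the running integral alone does not control the distance to $\Sol$, in contrast with the systems of~\cite{STG}.

\emph{The rate in (i) must depend on $d_0$.} Let $w=0$ and $u(0)=(0,z_0)$ with $z_0$ large. Then $u(t)=(0,z_0-t/4)$ until $z$ reaches $\frac14$. Reducing the distance to $\Sol$ by a fixed factor takes a time proportional to $d_0$.

\emph{The order $1/t$ in (ii) is optimal.} Let $A=[1\ \ 1]$, $b=1$, and $c=(\eps,-\eps)$ with $0<\eps\le\frac12$. The solution is $x_*=(0,1)$, $z_*=\eps$. The undisturbed trajectory from $x=(1,0)$, $z=0$ has $d_0\le\frac32$. It equals $x(t)=(1-\eps t,\eps t)$, $z(t)=0$ for $t\le1/\eps$. At $t=1/(2\eps)$, its residual has norm $\sqrt2\,\eps=1/(\sqrt2\,t)$. No faster decay can therefore hold uniformly in $c$.

\section{Conclusions}\label{sec:concl}

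We have shown that the discontinuous saddle-point dynamics is iISS for every solvable linear program, with an estimate that benefits from cancellations in the disturbance. Its optimality residual obeys linear $L^p$ bounds under disturbances of any size, with a gain determined by the constraint matrix. These estimates exclude resonance and give uniform timing conditions for convergence under link failures. Our proof does not quantify the gain. Bounding it for structured matrices, such as network incidence matrices, would turn the timing conditions into design rules. Extensions to discrete-time implementations and to nonseparable costs are also left open.

\appendix

The following elementary facts are used in Section~\ref{sec:incr}.

\begin{lemma}\ttl{Properties of the coarse variation}\label{lem:app}
\begin{enumerate}
\item[(i)] Let $e$ be continuous on $[0,T]$ with nonincreasing norm, and let $0=t_0<\dots<t_k=T$. Then
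\[
\ell(e)\le\sum_{i<k}\big(\ell_{[t_i,t_{i+1}]}(e)+2\|e(t_i)\|\big).
\]
\item[(ii)] Suppose that every $J$-solution satisfies $\ell(e)\le K_0\|e(0)\|$. Then every solution of~\eqref{eq:lin} on $[0,T]$ with a $J$-damping and integrable $g$ satisfies
\[
\ell(e)\le K_0\|e(0)\|+(K_0+1)\|g\|_{1,T}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $0\le h\le\min\{1,T\}$ and consider $\int_0^{T-h}\|e(t+h)-e(t)\|\,dt$. For (i), the times $t\in[t_i,t_{i+1}]$ with $t+h\le t_{i+1}$ contribute at most $\ell_{[t_i,t_{i+1}]}(e)$. The remaining times in this interval have measure at most one, and there the integrand is at most $2\|e(t_i)\|$.

For (ii), let $\Phi$ be the transition matrix of~\eqref{eq:lin}. Write $e(t)=\Phi(t,0)e(0)+\int_0^Te_s(t)\,ds$, where $e_s(t)=\Phi(t,s)g(s)$ for $t\ge s$ and $e_s(t)=0$ for $t<s$. In $\int_0^{T-h}\|e_s(t+h)-e_s(t)\|\,dt$, the times $t\ge s$ contribute at most $K_0\|g(s)\|$. The times $t\in[s-h,s)$ contribute at most $\|g(s)\|$, and the others contribute nothing. The triangle inequality and Tonelli's theorem give the result.
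\end{IEEEproof}

\end{document}
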